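# One Extra Coordinate Can Make the Delaunay Weighted Two-sample Test Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delaunay weighted test of Gu, Tan and Yin compares two samples on a $d$-dimensional manifold through barycentric weights computed from a representation in $\mathbb R^m$. Its consistency has been argued to survive any one-to-one representation. We determine how far this is true. For compact manifolds and continuous densities, every fixed continuous one-to-one representation preserves consistency if and only if $m=d$ or $m\le2$. In all other cases, a smooth and nearly isometric representation drives the power to zero against a fixed pair of smooth densities with disjoint supports. For $d\ge3$ and balanced samples, we also construct a fixed alternative for which Isomap with exact geodesic distances gives limiting power one with $d$ coordinates and zero with $d+1$. The same idea yields a sharp lower bound when the manifold is known to be $\mathbb R^d$, $d\ge3$. For densities on the unit ball that are bounded by $L$ and have supports a small fixed distance apart, the worst-case sample size is of order $L^{(d-2)/2}$, whereas that of the nearest neighbor test does not depend on $L$.

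## 1 Introduction

Many nonparametric two-sample tests count how often neighboring observations come from the same sample. Examples are the $k$-nearest neighbor ($k$-NN) test (Schilling, 1986; Henze, 1988) and the minimum spanning tree test (Henze and Penrose, 1999), both consistent against fixed alternatives. Their documented weaknesses concern high dimensions (Chen and Friedman, 2017) and alternatives that approach the null (Bhattacharya, 2020; Kanekar, 2025).

Gu, Tan and Yin (2024) bring directions into this scheme. They write each observation, as nearly as possible, as a convex combination of the vertices of a Delaunay simplex, and use the coefficients as edge weights. They prove consistency when the manifold carrying the data is known. In practice the weights come from an Isomap representation (Tenenbaum et al., 2000), and they remark that consistency persists whenever the representation is one-to-one. Their sensitivity analysis attributes loss of power only to an underestimated dimension. The point matters because their estimate of the dimension is mostly 11 or 12 in simulations where the truth is 10.

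It is natural to try to improve their consistency theorem in two ways: by extending it to general representations, and by making it uniform over easy alternatives. We find the limit of each.

1. For compact manifolds, the extension to all continuous one-to-one maps into $\mathbb R^m$ holds exactly when $m=d$ or $m\le2$. For $d\ge3$ and balanced samples, failure also occurs for Isomap with exact geodesic distances and $m=d+1$.
2. In $\mathbb R^d$, $d\ge3$, uniform consistency against separated supports in the unit ball requires a sample size of order $L^{(d-2)/2}$, where $L$ bounds the densities and the separation is a small constant. This exponent is sharp.

Both failures occur because the weights need not be local. Locality is known for densities bounded above and below on a cube (Liu and Yin, 2019). On the other hand, Delaunay triangulations of points on helices and cylinders can have many long edges (Erickson, 2003; Devillers et al., 2008), which suggested looking at ruled surfaces. Those works count simplices. Here we must show that long edges carry a fixed share of the weight, and that this share outweighs the signal in the rest of the sample.

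Section 2 defines the test and Section 3 constructs the alternatives. Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Manifold Representations and the Delaunay Weighted Test

### 2.1 Manifold Representations

We observe independent samples of sizes $n_1$ and $n_0$ from distributions $F$ and $G$ on a $d$-dimensional Riemannian manifold $\mathcal M$. Throughout, $n=n_1+n_0\to\infty$ and $n_1/n\to\kappa\in(0,1)$. List the pooled observations in random order as $x_1,\dots,x_n$. Let $\delta_i=1$ if $x_i$ was drawn from $F$ and $\delta_i=0$ otherwise. Put
$$\mu=\kappa F+(1-\kappa)G,\qquad \eta=\kappa\,dF/d\mu,\qquad \chi(p)=p^2+(1-p)^2 .$$
A *representation* is a list $z_1,\dots,z_n\in\mathbb R^m$ computed without the labels.

### 2.2 Delaunay Weight and Permutation Test

**Definition 1.** Let $H_i$ be the convex hull of $\{z_j:j\ne i\}$, and let $z_i^*$ be the point of $H_i$ nearest to $z_i$. The *Delaunay weights* $(\gamma_{ij})_{j\ne i}$ form a probability vector that minimizes
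$$V_i=\sum_j\gamma_{ij}|z_j-z_i^*|^2\quad\text{subject to}\quad\sum_j\gamma_{ij}z_j=z_i^* .$$
Ties are broken without the labels, and $\gamma_{ii}=0$.

For generic points these are the barycentric coordinates of $z_i^*$ in the Delaunay triangulation of the other points (Rajan, 1994; Abadie and L'Hour, 2021), as in Gu et al. (2024). The test statistic is
$$T=\frac1n\sum_{i,j}\gamma_{ij}I(\delta_i=\delta_j).$$
Let $T^{(1)},\dots,T^{(N)}$ be its values under random permutations of the labels. The test rejects if $(1+\#\{b:T^{(b)}\ge T\})/(N+1)\le\alpha$. Our results hold for every $\alpha\in(0,1)$ and every $N=N_n$ with $(N+1)\alpha\ge1$.

## 3 Conical Alternatives

### 3.1 Weights on a Cone

Let $c\ge1$, and consider the convex conical surface
$$\{s(1,\theta,|\theta|^2):s>0,\ \theta\in\mathbb R^c\}\subset\mathbb R^{c+2}.$$
We call $s$ the *radius* and $\theta$ the *angle*. Informally, a point of the cone is best reproduced by observations with nearly the same angle, whatever their radii. A point in a sparsely populated band of radii is therefore interpolated between a dense band farther out and a band near the apex. Angular errors near the apex cost almost nothing, so a band of tiny mass there can absorb most of the sparse band's weight. We give these two bands opposite labels, and arrange for the dense band to carry no signal.

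### 3.2 Construction

By exchanging the samples we may assume $\kappa\ge1/2$. Fix a smooth rotation-invariant density $q$ supported in the unit ball of $\mathbb R^c$. Let $\mathbf e$ be the last coordinate vector. An observation has the form
$$z=s(1,\beta t,\beta^2|t|^2)+\xi\mathbf e,\qquad |\xi|\le\tau h^2,\qquad h=\beta n^{-1/c},\tag{1}$$
and belongs to one of five bands.

| Band | Range of $s$ | Mass under $\mu$ | Distribution |
|---|---|---|---|
| apex $\mathsf A$ | $[\tau,2\tau]$ | $\omega$ | $G$ |
| middle $\mathsf U$ | $[1/20,1/10]$ | $u$ | $F$ |
| base $\mathsf B_1$ | $[1,1+\tau/3]$ | $\kappa-u$ | $F$ |
| base $\mathsf B_0$ | $[1+2\tau/3,1+\tau]$ | $1-\kappa-2\omega$ | $G$ |
| outer $\mathsf O$ | $[2,3]$ | $\omega$ | $G$ |

Within each band $t$ has density $q$. The joint law of $(s,t,\xi)$ is otherwise arbitrary and may depend on $n$. The outer band makes small changes of radius cheap, so that the weights treat $\mathsf B=\mathsf B_1\cup\mathsf B_0$ as one band with mixed labels.

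**Proposition 1.** *There are $u,\omega,\tau>0$, depending only on $c$, $\kappa$ and $q$, with the following property. For every fixed $\beta\in(0,\tau]$, we have $T\le\chi(\kappa)-u/10$ with probability tending to one, while $T^{(1)}\to\chi(\kappa)$ in probability. In particular, the power tends to zero.*

The proof, in Section S2, does not use the minimality of $V_i$. It covers all convex weights that reproduce $z_i^*$, so a different triangulation would not help.

## 4 Theoretical Analysis

We first consider a fixed representation $z_i=\varphi(x_i)$.

**Theorem 1.** *Let $1\le d\le m$ and $\kappa\in(0,1)$.*

*(a) Let $\mathcal M$ be compact, possibly with boundary. Let $\varphi:\mathcal M\to\mathbb R^m$ be continuous and one-to-one, and let $F\ne G$ have continuous densities. If $m=d$ or $m\le2$, the power tends to one. The same holds for any $m$ if, for $\mu$-almost every $x$, the point $\varphi(x)$ is an extreme point or a relative interior point of the convex hull of $\varphi(\operatorname{supp}\mu)$.*

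*(b) Suppose $m\ge\max(d+1,3)$ and $\varepsilon>0$. There are a compact convex $\mathcal M\subset\mathbb R^d$, a smooth map $\varphi(x)=(x,\varphi_0(x))\in\mathbb R^m$ with $\varphi_0$ $\varepsilon$-Lipschitz, and two smooth densities with disjoint supports, for which the power tends to zero.*

See Section S3 for the proof. In part (b) the first $d$ coordinates are exact, and all distances are preserved within a factor $1+\varepsilon$.

Manifold learning can itself produce the harmful coordinate. By *exact Isomap* we mean classical multidimensional scaling of the true geodesic distances $d_{\mathcal M}(x_i,x_j)$, keeping the $m$ largest eigenvalues.

**Theorem 2.** *Let $d\ge3$ and $\kappa=1/2$. There are a geodesically convex $d$-dimensional manifold $\mathcal M\subset\mathbb R^{d+1}$ and two distinct smooth, compactly supported densities on it such that the power of the test based on exact Isomap tends to one for $m=d$ and to zero for $m=d+1$.*

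This is proved in Section S4. The manifold is half of a round cone.

Next let $\mathcal M=\mathbb R^d$ be known and $z_i=x_i$. Let $\mathcal P(L,\Delta)$ be the class of pairs of Lipschitz densities that are bounded by $L$, are supported in the unit ball, and have supports at distance at least $\Delta$. No bound is placed on the Lipschitz constants.

**Theorem 3.** *Let $d\ge3$ and $\kappa\in(0,1)$. There are $\Delta_0,C_0>0$, depending only on $d$ and $\kappa$, such that the following hold for every fixed $\Delta\in(0,\Delta_0]$.*

*(a) If $L_n\ge C_0n^{2/(d-2)}$, the infimum of the power over $\mathcal P(L_n,\Delta)$ tends to zero.*

*(b) If $L_n=o(n^{2/(d-2)})$, the infimum tends to one.*

*(c) For the $k$-NN permutation test with fixed $k$, the infimum over $\mathcal P(\infty,\Delta)$ tends to one.*

Section S5 contains the proof. Part (a) thickens the cone. Part (b) rests on a deterministic packing bound, which shows that no other geometry gives a larger exponent.

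The failures in Theorems 1 and 3 have a simple remedy.

**Proposition 2.** *Apply a fixed inverse stereographic projection from $\mathbb R^m$ to a sphere in $\mathbb R^{m+1}$, and compute the weights of Definition 1 from the projected points. The resulting test is consistent for all $\mathcal M,\varphi,F,G$ as in Theorem 1(a), with no restriction on $m$ or on the convex hull. It is also uniformly consistent over $\mathcal P(\infty,\Delta)$ for every $\Delta>0$.*

Gu et al. (2024) already use this projection to locate simplices, but return to $\mathbb R^m$ to compute the weights. The remedy, proved in Section S3, is akin to keeping a positive penalty in the estimator of Abadie and L'Hour (2021).

## 5 Discussions

The constraint $\sum_j\gamma_{ij}z_j=z_i^*$ is what lets the Delaunay weight use directions. On a ruled part of the boundary of the convex hull, the same constraint overrides proximity. Our results do not contradict the consistency theorem of Gu et al. (2024), and the permutation test keeps its level. They show that the remark on one-to-one representations needs a further hypothesis, and they quantify how far the theorem is from being uniform.

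Our examples are worst cases, with unoptimized constants. We analyze exact weights and, in Theorem 2, exact geodesic distances and a prescribed $m$. We make no claim about graph estimates of those distances, or about how often a given estimator overstates $d$. Whether Theorem 2 holds with graph distances is left open.

## Supplementary Material

### S1 Labels and Locality

Write $\eta_i=\eta(x_i)$. Let $(a_{ij})$ be a nonnegative matrix with zero diagonal and row sums at most one, computed without the labels. It satisfies the *column condition* if $\max_j\sum_ia_{ij}=o_p(n)$.

**Lemma 1.** *(a) For fixed $F$ and $G$, the column condition implies*
$$\frac1n\sum_{i,j}a_{ij}\{I(\delta_i=\delta_j)-\eta_i\eta_j-(1-\eta_i)(1-\eta_j)\}=o_p(1).$$

*(b) If the labels are uniformly permuted independently of the matrix, then (a) holds with $\eta_i=\kappa$, whatever the law of the matrix. Even without the column condition,*
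$$\frac1n\sum_{i,j}a_{ij}I(\delta_i=\delta_j)\le\max(\kappa,1-\kappa)+o_p(1).$$

*Proof.* Let $E'$ denote expectation given the unlabeled data. The conditional law of the labels is proportional to $\prod_i\eta_i^{\delta_i}(1-\eta_i)^{1-\delta_i}$ on $\{\sum_i\delta_i=n_1\}$.

Let $\Phi$ be a function of at most three labels other than $\delta_i$, with $|\Phi|\le1$. For any further index $k$, exchanging $\delta_i$ and $\delta_k$ gives
$$E'[\Phi\,\delta_i(1-\eta_i)(1-\delta_k)\eta_k]=E'[\Phi\,(1-\delta_i)\eta_i\,\delta_k(1-\eta_k)].$$
Both $A_0=n^{-1}\sum_k(1-\delta_k)\eta_k$ and $A_1=n^{-1}\sum_k\delta_k(1-\eta_k)$ converge to $v=\int\eta(1-\eta)\,d\mu$. Averaging over $k$ yields
$$v\,|E'[\Phi(\delta_i-\eta_i)]|\le E'|A_0-v|+E'|A_1-v|+O(1/n)=o_p(1),$$
uniformly in $i$ and $\Phi$. If $v=0$, then $\delta_i=\eta_i$ almost surely. In either case any four labels are, uniformly, asymptotically independent Bernoulli variables with means $\eta_i$.

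Expand the conditional second moment of the sum in (a). Disjoint pairs of indices contribute $o_p(1)$. Overlapping pairs have total weight $O(1+\max_j\sum_ia_{ij})/n=o_p(1)$. This proves (a), and the same argument applies with $\eta\equiv\kappa$.

For the last claim write
$$I(\delta_i=\delta_j)=(\delta_i-\kappa)(2\delta_j-1)+\{\kappa\delta_j+(1-\kappa)(1-\delta_j)\}.$$
The term in braces is at most $\max(\kappa,1-\kappa)$. In the second moment of the weighted average of the first term, pairs $(i,j),(i',j')$ with $i\notin\{i',j'\}$ contribute $o(1)$. The others have total weight at most $2/n$, by the row sums alone. ∎

If $\Pr(T^{(1)}\ge T)\to1$, the $p$-value tends to one and the power to zero. If $\Pr(T^{(1)}\ge T)\to0$, Markov's inequality bounds the probability of acceptance by $N\Pr(T^{(1)}\ge T)/\lfloor\alpha(N+1)\rfloor\to0$.

Call the weights *local* in the variables $x_i$ if, for every $r>0$,
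$$\frac1n\sum_{i,j}\gamma_{ij}I\{\operatorname{dist}(x_i,x_j)>r\}=o_p(1).$$
If these variables have fixed, atomless, compactly supported laws, locality implies the column condition. Indeed, column $j$ sums to at most the number of observations within $r$ of $x_j$ plus a common $o_p(n)$ term, and small balls have uniformly small mass.

**Lemma 2.** *If $F\ne G$ have continuous, compactly supported densities and the weights are local in the $x_i$, then the power tends to one.*

*Proof.* The function $\eta$ is continuous on the open set where $\mu$ has positive density. Hence locality lets us replace $\eta_j$ by $\eta_i$ in Lemma 1(a), and $T\to\int\chi(\eta)\,d\mu$, the limit found by Henze and Penrose (1999). Since $\eta$ has mean $\kappa$ and is not constant, this exceeds $\chi(\kappa)$, the limit of $T^{(1)}$. ∎

We also use the fact that the average nearest neighbor distance of $n$ points in a fixed bounded set tends to zero, uniformly over configurations. It holds because the balls with half these radii are disjoint.

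### S2 Proof of Proposition 1

Steps 1–3 are proved in a more general setting, needed in Section S4. For a given $i$, put $v_j=n^{1/c}(t_j-t_i)$ and $r_i=\operatorname{dist}(z_i,H_i)$. Suppose that
$$z_j=s_j(1,\theta_j,\psi(\theta_j))+\xi_j\mathbf e,\qquad|\xi_j|\le\tau h^2,$$
where $h$ is a constant multiple of $n^{-1/c}$, and assume the following.

- All $\theta_j$ lie in the ball of radius 2, on which $\psi$ is within $1/2$ of $|\theta|^2$ in $C^2$ norm.
- Each $s_j$ is within one percent of its band. The base band may be as wide as $[1,1.1]$.
- For all $i$ and $j$, $|(\theta_j-\theta_i)/h-v_j|\le|v_j|/10$.
- For a fixed $\Lambda\ge1$ and all $i$, $|\sum_j\gamma_{ij}z_j-z_i|\le\Lambda r_i$.

In Proposition 1 we have $\psi=|\theta|^2$, $\theta_j=\beta t_j$ and $\Lambda=1$. Below, $C$ depends only on $c$.

**Step 1: two inequalities.** Let
$$D_j=\psi(\theta_j)-\psi(\theta_i)-\langle\nabla\psi(\theta_i),\theta_j-\theta_i\rangle,$$
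which lies between $1/2$ and $3/2$ times $|\theta_j-\theta_i|^2$. Suppose $\theta_i=\sum_j\lambda_j\theta_j$ is a convex combination of other angles from one band. Weights proportional to $\lambda_j/s_j$ then give the point
$$\bar s(1,\theta_i,\psi(\theta_i))+\Big(\bar s\sum_j\lambda_jD_j+\bar\xi\Big)\mathbf e\in H_i,\tag{2}$$
where $\bar s=(\sum_j\lambda_j/s_j)^{-1}$ is in the range of that band and $|\bar\xi|\le\tau h^2$.

For an affine function $a$ on $\mathbb R^c$, let $\ell$ be the linear functional with coefficients $(-a(0),-\nabla a,1)$. Then $\ell(z_j)=s_j(\psi-a)(\theta_j)+\xi_j$, so
$$\sum_j\gamma_{ij}s_j(\psi-a)(\theta_j)\le s_i(\psi-a)(\theta_i)+|\ell|\Lambda r_i+2\tau h^2 .\tag{3}$$
Taking $a$ tangent to $\psi$ at $\theta_i$ gives
$$\sum_j\gamma_{ij}s_jD_j\le C\Lambda r_i+2\tau h^2.\tag{4}$$
Since $r_i$ is at most the nearest neighbor distance and $s_j\ge\tau/2$, the weights are local in the $t_i$. Thus the column condition holds and $T^{(1)}\to\chi(\kappa)$.

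**Step 2: frequencies of local events.** Given $t_i$, the points $v_j$ of the different bands converge to independent homogeneous Poisson processes, in total variation on bounded windows. Their intensities are $q(t_i)$ times the band masses.

Consider an event determined by the points $v_j$ in a fixed window and their bands. Changing one observation affects this event only for observations whose windows contain its old or new position, and their number has bounded second moment. By the Efron–Stein inequality, the frequency of the event within a band converges in probability to its Poisson probability, averaged over $t_i\sim q$. The probabilities below refer to these limits, which do not depend on $\tau$ or $\beta$.

Say that a band *surrounds $i$ within $K$* if the convex hull of its points $v_j$ with $j\ne i$ and $|v_j|\le K$ contains the ball $\{|v|\le K/2\}$. The probability of this tends to one as $K\to\infty$. When it occurs, $\theta_i$ is a convex combination of the corresponding $\theta_j$.

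**Step 3: the middle band.** Suppose that $i\in\mathsf U$, that $\mathsf B$ surrounds $i$ within $K_1$, that no other point of $\mathsf U$ has $|v_j|\le K_2$, and that $\mathsf A$ surrounds $i$ within $K_3$. Mix the points (2) for $\mathsf A$ and $\mathsf B$ so as to obtain radius $s_i$. This gives
$$r_i\le C(K_1^2+\tau K_3^2+\tau)h^2 .$$
By (4), the weight of row $i$ on $\mathsf U$ is at most $C\Lambda(K_1^2+\tau K_3^2+\tau)/K_2^2$. The first coordinate gives $\sum_j\gamma_{ij}s_j\le s_i+\Lambda r_i$, so the weight on $\mathsf B\cup\mathsf O$ is at most $1/9$ for large $n$.

Choose $K_1$ so that the condition on $\mathsf B$ fails with probability at most $0.01$ whenever $\mathsf B$ has mass at least $1/2$. Choose $K_2$ with $C\Lambda(K_1^2+2)/K_2^2\le1/20$. Then take $u\le0.01$ so small that the condition on $\mathsf U$ fails with probability at most $0.01$. For any small $\omega>0$, we can take $K_3$ so large that the condition on $\mathsf A$ fails with probability at most $0.01$, and then any $\tau\le\min(K_3^{-2},0.01)$. As $1/20+1/9+0.03<1/4$, we obtain
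$$\frac1n\sum_{i\in\mathsf U}\sum_{j\notin\mathsf A}\gamma_{ij}\le\frac u4+o_p(1).\tag{5}$$

**Step 4: the base band.** We return to model (1), where $\theta_j-\theta_i=hv_j$. For $K\ge1$, call $i\in\mathsf B$ *regular* if the following hold.

- **(R1)** There is a set $S\subset\mathsf B\setminus\{i\}$ of $c+1$ points whose $v_j$ span a simplex containing $0$ and containing some ball of radius $1/K$. Its circumscribed ball $\{|v-o|\le R\}$ lies in $\{|v|\le K\}$. The function $\pi(v)=|v-o|^2-R^2$ is at least $1/K$ at all other points of $\mathsf B\setminus\{i\}$.
- **(R2)** No point of $\mathsf O$ has $|v_j|\le3K$.
- **(R3)** Both $\mathsf A$ and $\mathsf O$ surround $i$ within $K_3$.

Under (R1), let $\lambda_{ij}$, $j\in S$, be the barycentric coordinates of $0$. Set all other $\lambda_{ij}$ to zero. We claim that for regular $i$,
$$\sum_j|\gamma_{ij}-\lambda_{ij}|=O(\sqrt\tau),\tag{6}$$
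where implied constants in this step depend only on $c$, $K$ and $K_3$. Note that $h\le\beta\le\tau$.

Put $\bar V=\sum_j\lambda_{ij}|v_j|^2=-\pi(0)$. The point (2) built from $S$ has radius within $\tau$ of $s_i$. We correct its radius by mixing in the point (2) for $\mathsf A$ or $\mathsf O$, with weight at most $2\tau$. Hence
$$r_i\le(\bar V+O(\tau))h^2 .$$
Apply (3) with $(\psi-a)(\theta)=h^2\pi((\theta-\theta_i)/h)$. Here $|\ell|=1+O(\tau)$ and $s_i\ge1$, so
$$\sum_j\gamma_{ij}s_j\pi(v_j)\le O(\tau).\tag{7}$$

Let $w_1$, $w_2$ and $w_3$ be the weights of row $i$ on $\mathsf A\cup\mathsf U$, $\mathsf B\setminus S$ and $\mathsf O$. The first coordinate gives $\sum_j\gamma_{ij}s_j\ge1-O(\tau)$, and therefore $w_1\le3w_3+O(\tau)$. We have $\pi\ge-K^2$ everywhere, and $\pi\ge4K^2$ on $\mathsf O$ by (R2). The left side of (7) is thus at least
$$-K^2w_1/10+w_2/K+8K^2w_3 .$$
It follows that $w_1+w_2+w_3=O(\tau)$.

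Next, (4) gives $\sum_j\gamma_{ij}s_j|v_j|^2=O(1)$. The first $c+1$ coordinates give $\sum_j\gamma_{ij}s_jv_j=O(r_i/h)=O(\tau)$. By the Cauchy–Schwarz inequality, the indices outside $S$ contribute $O(\sqrt\tau)$ to the last sum. Therefore
$$\sum_{j\in S}\gamma_{ij}v_j=O(\sqrt\tau),\qquad\sum_{j\in S}\gamma_{ij}=1-O(\tau).$$
The simplex is bounded and contains a ball of radius $1/K$, so (6) follows.

The matrix $(\lambda_{ij})$ depends only on the angles in $\mathsf B$. It satisfies the column condition because it joins only angles within $Kh$ of each other. The angles have the same law in $\mathsf B_1$ and $\mathsf B_0$, so given the band counts and the angles, the labels in $\mathsf B$ are uniformly permuted. Lemma 1(b) gives
$$\frac1n\sum_{i,j}\lambda_{ij}I(\delta_i=\delta_j)\le(1-u)\chi(\kappa')+o_p(1),\qquad\kappa'=\frac{\kappa-u}{1-u-2\omega}.\tag{8}$$

**Step 5: the remaining constants.** Fix $K_1$, $K_2$ and $u$ as in Step 3. Almost surely, the origin is interior to a Poisson–Delaunay simplex with no further point on its sphere. We can therefore make the following choices, in order.

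1. Choose $K$ so that (R1) fails with probability at most $u/100$. By scaling, one $K$ serves for all base masses in $[1/2,1]$.
2. Choose $\omega\le(1-\kappa)u/200$ so that (R2) fails with probability at most $u/100$.
3. Choose $K_3$ so that (R3) fails with probability at most $u/100$.
4. Choose $\tau$ as in Step 3, and so small that the bound in (6) is at most $u/100$.

Now $-u\le\kappa'-\kappa\le0$ and $\kappa\ge1/2$, so $\chi(\kappa')\le\chi(\kappa)+2u^2$. The rows in $\mathsf A\cup\mathsf O$ contribute at most $2\omega+o_p(1)$. Combining (5), (6) and (8),
$$T\le(1-u)\chi(\kappa)+2u^2+\frac{4u}{100}+\frac u4+2\omega+o_p(1)\le\chi(\kappa)-0.18u+o_p(1),$$
because $\chi(\kappa)\ge1/2$. ∎

### S3 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1(a).* Let $\nu$ be the image of $\mu$ under $\varphi$, and let $\mathcal C$ be the convex hull of its support. The map $\varphi^{-1}$ is uniformly continuous. By Lemma 2 and dominated convergence, it suffices to show that for $\nu$-almost every $z$, given $z_i=z$,
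$$\sum_j\gamma_{ij}|z_j-z|^2\to0\quad\text{in probability}.\tag{9}$$

Suppose first that $z$ is an extreme point of $\mathcal C$. The sample becomes dense in the support, so $z_i^*\to z$. Every weak limit of the measures with mass $\gamma_{ij}$ at $z_j$ is then a law on $\mathcal C$ with mean $z$. It must be the point mass at $z$, which gives (9).

Next, for an affine subspace $E$ with $\nu(E)>0$, let $S_E$ be the support of the restriction of $\nu$ to $E$. Suppose $z\in S_E$ is in the relative interior of $\operatorname{conv}S_E$. The sample points in $E$ become dense in $S_E$. Their hull eventually contains a fixed relative ball about $z$, and the nearest of them, $z'$, tends to $z$. Thus $z=(1-\lambda)z'+\lambda z''$ with $z''$ in that ball and $\lambda\to0$. By minimality, $V_i\le|z'-z|^2+\lambda(\operatorname{diam}\mathcal C)^2\to0$, which again gives (9).

Taking $E=\mathbb R^m$ proves the last sentence of (a). If $m=d$, invariance of domain shows that almost every $z$ is interior to $\mathcal C$. If $m\le2$, the relative boundary points of $\mathcal C$ that are not extreme lie on countably many lines. On each such line $E$ of positive mass, the second case covers all of $S_E$ except two endpoints, and $\nu$ has no atoms. ∎

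*Proof of Theorem 1(b).* Appending zero coordinates does not change the weights, so we may take $m=\max(d+1,3)$. We apply Proposition 1 with $\xi=0$.

For $d\ge2$, take $c=d-1$. In each band let $s$ be independent of $t$, with a smooth density. Then $x=(s,y)$, where $y=\beta st$, has smooth densities under $F$ and $G$, with disjoint compact supports. Let $\mathcal M$ be a smooth convex body containing these supports and contained in $\{|y|<2\beta s\}$. Set $\varphi_0(s,y)=|y|^2/s$. Its gradient is $O(\beta)$ on $\mathcal M$.

For $d=1$, take $c=1$ and $\mathcal M=[\tau/2,4]$. Fix a smooth function $t(s)$ that maps each band affinely onto $[-1,1]$. Within each band give $s$ the density $q(t(s))|t'(s)|$. Set $\varphi_0(s)=(\beta s\,t(s),\beta^2s\,t(s)^2)$.

In both cases $\varphi(x)$ has the form (1), and $\varphi_0$ is $\varepsilon$-Lipschitz for small $\beta$. ∎

*Proof of Proposition 2.* For points on a sphere with center $o$ and radius $R$,
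$$\sum_j\gamma_{ij}|z_j-z_i|^2=2\langle z_i-o,z_i-z_i^*\rangle\le2R\min_{j\ne i}|z_j-z_i| .$$
The average of the right side tends to zero uniformly over configurations. The projection is bi-Lipschitz on bounded sets, so the weights are local and Lemma 2 applies. On $\mathcal P(\infty,\Delta)$ the same bound gives $T\to1$ uniformly, and the last claim of Lemma 1 completes the proof. ∎

### S4 Proof of Theorem 2

**The manifold.** Let $c=d-1\ge2$, and let $\mathcal M$ consist of the points $r(p/2,\sqrt3/2)$ with $r>0$ and $p$ in an open hemisphere of $S^{c}$. Its metric is $dr^2+r^2dp^2/4$. By the geometry of metric cones (Bridson and Haefliger, 1999, Chapter I.5), two points are joined by a unique shortest path. This path lies in the flat sector over the great-circle arc from $p$ to $p'$, and
$$d_{\mathcal M}^2=r^2+r'^2-2rr'\cos\{\angle(p,p')/2\}.$$

Introduce coordinates $(s,t)$ by
$$p=\frac{(2y,1-|y|^2)}{1+|y|^2},\qquad y=\beta t,\qquad s=\frac r{\sqrt{1+|y|^2}} .$$
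Then $rr'\cos\{\angle(p,p')/2\}=ss'k(t,t')$, where $k=(1+2\beta^2\langle t,t'\rangle+\beta^4|t|^2|t'|^2)^{1/2}$. With $Q(t)=tt^{\mathsf T}-|t|^2I/c$, we have
$$k=1+\beta^2\langle t,t'\rangle+\frac{\beta^4}2\Big\{\Big(1-\frac1c\Big)|t|^2|t'|^2-\langle Q(t),Q(t')\rangle\Big\}+O(\beta^6).\tag{10}$$
The error is bounded in $C^2$ on $|t|,|t'|\le3$.

Double centering removes $r^2+r'^2$. Hence the Isomap coordinates are $\sqrt{\lambda_l}\,\mathbf w_l$, where $(\lambda_l,\mathbf w_l)$ are the leading eigenpairs of the doubly centered matrix $\mathcal K$ obtained from $(s_is_jk(t_i,t_j)/n)$. We work on centered vectors, with the empirical inner product.

Let $\mu_0$ be a law under which $t\sim q$ and $s$ is independent of $t$, with a smooth density supported in $[1,1.1]$. Under $\mu_0$ the vector $s(1,t,|t|^2)$ has nonsingular covariance. By rotation invariance it is uncorrelated with $sQ(t)$.

**Lemma 3.** *For every $\zeta>0$ there are $\beta,\varepsilon_0>0$ and $\Lambda<\infty$ with the following property. Suppose all $s_i\le1.1$ and $|t_i|\le1$, and the empirical covariance of $(s,st,stt^{\mathsf T})$ is within $\varepsilon_0$ of its value under $\mu_0$. Then for $m=d+1$,*
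$$z_i=W\,s_ib(t_i)+\text{const},$$
*where $W$ has condition number at most $\Lambda$ and $b$ is within $\zeta$ of $(1,t,|t|^2)$ in $C^2(\{|t|\le3\})$. For $m=d$ the same holds with $(1,t)$.*

*Proof.* Here $o(1)$ refers to $\beta,\varepsilon_0\to0$. By (10), $\mathcal K=P+\beta^4P'+O(\beta^6)$, where $P'$ is bounded and $P$ is positive semidefinite. The range $\mathcal V$ of $P$ is spanned by the centered vectors $s$ and $st$. Its $d$ nonzero eigenvalues are at least a constant times $\beta^2$. By Weyl's inequality, so are $\lambda_1,\dots,\lambda_d$, and the remaining eigenvalues of $\mathcal K$ are $O(\beta^4)$.

Let $\mathbf w$ be a unit vector in the span of the remaining eigenvectors. Then $P\mathbf w=O(\beta^4)$. Its component in $\mathcal V$ is therefore $O(\beta^2)$, and $\langle\mathbf w,P\mathbf w\rangle=O(\beta^6)$. This span has the same dimension as $\mathcal V^\perp$. Consequently the part of $\beta^{-4}\mathcal K$ acting on it is within $O(\beta^2)$ of the compression of $P'$ to $\mathcal V^\perp$, which is
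$$\frac12\Big(1-\frac1c\Big)\rho_0\otimes\rho_0-\frac12\sum_{k,l}\rho_{kl}\otimes\rho_{kl}.$$
Here $\rho_0$ and $\rho_{kl}$ are the residuals of $s|t|^2$ and $sQ_{kl}(t)$ after regression on $1,s,st$. The norm of $\rho_0$ is bounded below, and $\langle\rho_0,\rho_{kl}\rangle=o(1)$. Thus $\lambda_{d+1}\asymp\beta^4$ is simple and $\mathbf w_{d+1}=\pm\rho_0/\|\rho_0\|+o(1)$. In particular, $\langle\mathbf w_{d+1},sQ_{kl}\rangle=o(1)$.

The eigenvector equation gives $\mathbf w_l(i)=s_ia_l(t_i)+\text{const}$, where
$$a_l(t)=\frac1{n\lambda_l}\sum_jk(t,t_j)s_j\mathbf w_l(j).$$
By (10), for $l\le d$ the function $a_l$ is affine up to $O(\beta^2)$ in $C^2$. Likewise $a_{d+1}$ is an affine function plus a multiple of $|t|^2$, up to $o(1)$ in $C^2$. So $a=A(1,t,|t|^2)+o(1)$ for some matrix $A$.

Let $\Sigma$ be the empirical covariance of $s(1,t,|t|^2)$. Orthonormality of the $\mathbf w_l$ gives $A\Sigma A^{\mathsf T}=I+o(1)$, so $A$ and $A^{-1}$ are bounded. Take $b=A^{-1}a$ and $W=\operatorname{diag}(\sqrt{\lambda_l})A$, whose condition number is $O(\beta^{-2})$. For $m=d$, use only $l\le d$. ∎

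**The alternative.** Fix a small $\zeta$, and take $\beta,\varepsilon_0,\Lambda$ from Lemma 3. Let $\mu_{\mathsf A}$ and $\mu_{\mathsf U}$ be defined like $\mu_0$, with $s$ in the bands $\mathsf A$ and $\mathsf U$. Set
$$F=2u\,\mu_{\mathsf U}+(1-2u)\mu_0,\qquad G=2\omega\,\mu_{\mathsf A}+(1-2\omega)\mu_0,\qquad\omega=u/200 .$$
Choose $u$ and $\tau$ as in Step 3 of Section S2 for this $\Lambda$. Take $u$ also so small that the hypothesis of Lemma 3 holds with probability tending to one.

**The case $m=d+1$.** Write $s\,b(t)=\tilde s(1,\theta,\psi(\theta))$. For small $\zeta$, the ratio $\tilde s/s$ is within one percent of 1, the map $t\mapsto\theta$ is $C^2$-close to the identity, and $\psi$ is $C^2$-close to $|\theta|^2$. Undoing $W$ costs a factor at most $\Lambda$ in the accuracy of the projection. Hence the points $s_ib(t_i)$ satisfy the general assumptions of Section S2, with $h=n^{-1/c}$ and base band $\mathsf B=[1,1.1]$. The column condition and (5) follow, and Lemma 1(a) gives
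$$T=\frac1n\sum_{i,j}\gamma_{ij}\Big\{\frac12+2\Big(\eta_i-\frac12\Big)\Big(\eta_j-\frac12\Big)\Big\}+o_p(1).$$

Here $\eta=0$ on $\mathsf A$, $\eta=1$ on $\mathsf U$, and $-0.51u\le\eta-1/2\le0$ on $\mathsf B$. For $i\in\mathsf B$, the first coordinate shows that the weight on $\mathsf A$ is at most $0.15+\Lambda r_i$. The rows in $\mathsf B$ therefore average at most $1/2+2u^2+u/10+o_p(1)$. With (5),
$$T\le\frac{1-u}2+2u^2+\frac u{10}+\frac u4+\omega+o_p(1)\le\frac12-\frac u8+o_p(1).$$
Since $T^{(1)}\to1/2$, the power tends to zero.

**The case $m=d$.** Near the support of $\mu$, the maps $(s,t)\mapsto s\,b(t)$ are uniformly bi-Lipschitz and have uniformly bounded second derivatives. Fix a point $x_i$ where the density is positive, and a small $r>0$. In the coordinates $(s,t)$, the other observations within $r$ of $x_i$ eventually have a convex hull containing the ball of radius $r/2$ about $x_i$.

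Our maps are affine on this neighborhood up to $O(r^2)$, so the images of these observations contain $z_i$ in their hull. Minimality of $V_i$ gives
$$\sum_j\gamma_{ij}|s_jb(t_j)-s_ib(t_i)|^2=O(\Lambda^2r^2).$$
As $r$ is arbitrary, the weights are local, and Lemma 2 shows that the power tends to one. ∎

### S5 Proof of Theorem 3

*Part (a).* Use (1) with $c=d-2$ and $\beta=\tau$. Within each band let $s$, $t$ and $\xi$ be independent with smooth densities, that of $\xi$ being at most $1/(\tau h^2)$. The Jacobian of $(s,t,\xi)\mapsto z$ is $(\beta s)^c$. Hence $F$ and $G$ have smooth densities bounded by a constant times $n^{2/(d-2)}$. Their supports are at least $\tau/3$ apart and lie in the ball of radius 4. Rescale by $1/4$, put $\Delta_0=\tau/12$, and apply Proposition 1. ∎

Part (b) needs a packing bound. Adding points to their normals is a device of Minty (1962) and Dudley (1974). The additional observation here is that a point with nonlocal weights gives rise to a whole parallelogram, which lowers the exponent to $(d-2)/2$.

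**Lemma 4.** *Let $z_1,\dots,z_n$ be generic points in the unit ball of $\mathbb R^d$, with $d\ge3$ and $n\ge d+2$. For $\varepsilon,\sigma\in(0,1]$,*
$$\#\{i:V_i\ge\varepsilon,\ \operatorname{dist}(z_i,\partial H_i)\ge\sigma\}\le C(d,\varepsilon)\,\sigma^{-(d-2)/2}.$$

*Proof.* Each row has at most $d+1$ positive weights, so the graph joining $i$ and $j$ when $\gamma_{ij}+\gamma_{ji}>0$ can be colored with $2d+3$ colors. It suffices to count the indices of one color.

Let $\Sigma_i=\sum_j\gamma_{ij}(z_j-z_i^*)(z_j-z_i^*)^{\mathsf T}$, and let $w$ be a leading unit eigenvector. Put $v_i=\Sigma_iw/2$, so that $|v_i|\ge\varepsilon/(2d)$. For $|x|\le1$, the numbers $\gamma_{ij}(1+x\langle w,z_j-z_i^*\rangle/2)$ form a probability vector with mean $z_i^*+xv_i$. Define the segment
$$Y_i=\{(z_i+z_i^*+xv_i)/2:|x|\le1\}.$$
Each $y\in Y_i$ is the mean of a law $\nu_y$ with mass $1/2$ at $z_i$ and the rest on the support of row $i$. If $j\ne i$ has the same color and $y'\in Y_j$, then $\nu_{y'}$ gives no mass to $z_i$. In particular $Y_j\subset H_i$.

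*Exterior points.* Suppose $z_i\notin H_i$, and let $\mathbf n_i$ be the unit vector along $z_i-z_i^*$. It is an outer normal of $H_i$ at $z_i^*$, so $\mathbf n_i\perp v_i$. Moreover $\langle\mathbf n_i,y-y'\rangle\ge\sigma/2$ for $y\in Y_i$ and $y'\in Y_j$. For two exterior points and $p,p'\in[1,2]$, it follows that
$$|(y+p\mathbf n_i)-(y'+p'\mathbf n_j)|^2\ge4\langle p\mathbf n_i-p'\mathbf n_j,y-y'\rangle\ge4\sigma .$$
The rectangles $Y_i+[1,2]\mathbf n_i$ thus have disjoint $\sqrt\sigma$-neighborhoods. These lie in a fixed ball, and each has volume at least a constant times $\varepsilon\sigma^{(d-2)/2}$. This gives the required count.

*Interior points.* Now $z_i^*=z_i$, and $H_i$ contains the ball of radius $\sigma$ about $z_i$. Let $z_i+a_i$ be the circumcenter of the Delaunay simplex containing $z_i$. By the empty ball property,
$$\pi_i(z)=|z-z_i|^2-2\langle a_i,z-z_i\rangle-V_i$$
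is nonnegative at every $z_j$ with $j\ne i$, and vanishes on the support of row $i$. Hence $\langle a_i,z-z_i\rangle\le2$ on $H_i$, which gives
$$|a_i|\le2/\sigma,\qquad|\langle a_i,v_i\rangle|\le2 .$$

Put $R_0=8d/\varepsilon$. If $|a_i|\le R_0$, then $\pi_i(z_j)\ge0$ forces $|z_j-z_i|\ge\varepsilon/(2+2R_0)$ for all $j\ne i$. There are at most $C(d,\varepsilon)$ such indices.

Consider next the indices with $R<|a_i|\le2R$, where $R\ge R_0$. For $0\le p\le\varepsilon/10$, define
$$\pi_i^p(z)=(1-p)\pi_i(z)+p|z-z_i|^2=|z|^2-2\langle o_i^p,z\rangle+\text{const},\qquad o_i^p=z_i+(1-p)a_i .$$
For $y\in Y_i$ and $y'\in Y_j$ we have
$$\int\pi_i^p\,d\nu_y\le-\frac{(1-p)\varepsilon}2+2p\le-\frac\varepsilon4,\qquad\int\pi_i^p\,d\nu_{y'}\ge0 .$$
Subtract these, and add the corresponding inequality for $\pi_j^{p'}$. The quadratic terms cancel, leaving
$$\langle o_i^p-o_j^{p'},y-y'\rangle\ge\varepsilon/4 .$$
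As before, the parallelograms $Y_i+\{o_i^p/R:0\le p\le\varepsilon/10\}$ are at mutual distance at least $\sqrt{\varepsilon/R}$, and they lie in a fixed ball. Their sides have lengths at least $\varepsilon/(2d)$ and $\varepsilon/10$. The cosine of the angle between the sides is at most $2/(R|v_i|)\le1/2$ in absolute value.

Comparing volumes bounds their number by $C(d,\varepsilon)R^{(d-2)/2}$. Summing over $R=2^kR_0\le2/\sigma$ completes the proof. ∎

*Part (b).* Take any sequence of pairs in $\mathcal P(L_n,\Delta)$. The points are almost surely generic. Given the others, $z_i$ has density at most $L_n$, and the $\sigma$-neighborhood of $\partial H_i$ has volume $O(\sigma)$. Since $V_i\le1$, Lemma 4 gives
$$E\,\frac1n\sum_iV_i\le\varepsilon+O(L_n\sigma)+\frac{C(d,\varepsilon)}{n\,\sigma^{(d-2)/2}} .$$
With $\sigma=(L_nn^{2/(d-2)})^{-1/2}$ the last two terms tend to zero. As $\varepsilon$ is arbitrary, so does the left side. Separation of the supports now yields
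$$1-T\le\frac1{n\Delta^2}\sum_{i,j}\gamma_{ij}|z_j-z_i|^2=\frac1{n\Delta^2}\sum_i\big(V_i+|z_i-z_i^*|^2\big)=o_p(1).$$
By Lemma 1(b), $T^{(1)}\le\max(\kappa,1-\kappa)+o_p(1)$, so the power tends to one. ∎

*Part (c).* Partition the unit ball into $J=J(d,\Delta)$ cells of diameter less than $\Delta$. All but at most $kJ$ observations lie in cells containing more than $k$ observations. The $k$ nearest neighbors of any such observation belong to its own sample. With weight $1/k$ on each neighbor, the statistic is therefore at least $1-kJ/n$, and Lemma 1(b) applies as in part (b). ∎

## References

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association*, 116.

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Annals of Statistics*, 48.

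Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. *Journal of the American Statistical Association*, 112.

Devillers, O., Erickson, J. and Goaoc, X. (2008). Empty-ellipse graphs. *ACM–SIAM Symposium on Discrete Algorithms*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Erickson, J. (2003). Nice point sets can have nasty Delaunay triangulations. *Discrete & Computational Geometry*, 30.

Gu, J., Tan, R. and Yin, G. (2024). Delaunay weighted two-sample test for high-dimensional data by incorporating geometric information. arXiv:2404.03198.

Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Annals of Statistics*, 16.

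Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. *Annals of Statistics*, 27.

Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

Liu, Y. and Yin, G. (2019). Nonparametric functional approximation with Delaunay triangulation. arXiv:1906.00350.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

Rajan, V. T. (1994). Optimality of the Delaunay triangulation in $\mathbb R^d$. *Discrete & Computational Geometry*, 12.

Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. *Journal of the American Statistical Association*, 81.

Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science*, 290.
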